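\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}

\title{The Number of Inner Problems in\\ Structured Low-Rank Tensor Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
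\maketitle

\begin{abstract}
Structured low-rank tensor learning can be solved by an outer loop that repeatedly minimizes a simpler function under the structural constraints. We determine how many rounds of such inner problems are needed. Suppose the sides of the tensor are at most $n$, and an inner problem may be any polynomial-size conic program with semidefinite blocks of size $r$. The case $r=2$ includes all linear, quadratic and second-order cone programs. Then $\sqrt{n/r}$ rounds are necessary and sufficient for high accuracy, up to logarithmic factors. The lower bound holds for randomized algorithms that solve polynomially many inner problems exactly in every round. At constant accuracy it is still of order $(n/r)^{1/3}$. The upper bound is attained by a new long-step path-following method. The lower bound also applies to solving semidefinite programs by sequences of linear or second-order cone programs.
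\end{abstract}

\section{Introduction}

Images, videos and multichannel time series are often modelled as low-rank tensors that also obey side constraints, such as nonnegativity or a Hankel pattern. Naram, Sinha and Kumar \cite{NSK} treat these models together through the problem
\begin{equation}\label{eq:primal}
\OPT=\min_{\W\in\K}\;F(\W),\qquad F(\W)=C\|\W_\Omega-\Y_\Omega\|^2+R(\W).
\end{equation}
Here $\Y_\Omega\in\R^{n_1\times\cdots\times n_K}$ holds the observed entries, $\K=\{\W:A(\W)\ge0\}$ is the structure, and
\begin{equation}\label{eq:reg}
R(\W)=\min_{\W^{(1)}+\cdots+\W^{(K)}=\W}\;\sum_{k=1}^K\frac1{2\lambda_k}\big\|W^{(k)}_k\big\|_*^2
\end{equation}
is the squared latent trace norm. Their method separates the two sources of difficulty. An inner quadratic program deals with $\K$, and an outer loop over low-rank weight matrices deals with the trace norms. Their experiments show the duality gap falling with the number of inner problems, but no bound on this number is given.

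We ask how small this number can be made by any method of this kind. We leave the outer loop arbitrary. We also allow much richer inner problems, including ones that contain exact trace norms of matrices with about $r$ rows. With $n=\max_k n_k$, our contributions are the following.
\begin{itemize}
\item We prove that relative accuracy $\varepsilon$ requires $\min\{\sqrt{n/r},\,(n/(r\varepsilon))^{1/3}\}$ rounds, up to logarithmic factors (Theorem~\ref{thm:lower}). This holds already for matrices, for randomized algorithms, and with polynomially many inner problems per round.
\item We give a deterministic algorithm that solves $O(\sqrt{Kn/r}\,\log r\,\log(Kn/\varepsilon))$ inner problems in total, for every closed convex structure (Theorem~\ref{thm:upper}). For fixed $K$, the two bounds match up to logarithmic factors when $\varepsilon\le\sqrt{r/n}$.
\item We apply the lower bound to the framework of \cite{NSK}, to fixed-rank inner problems, and to semidefinite programming by linear and second-order cone programming.
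\end{itemize}

\section{Notation}

Tensors are written $\W,\Z$, and $W_k,Z_k$ are their mode-$k$ unfoldings. The Frobenius, spectral and trace norms are $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_*$. We assume $\lambda_k\ge0$ and $\Lambda=\sum_k\lambda_k>0$. A mode with $\lambda_k=0$ is omitted from \eqref{eq:reg}, so matrices are a special case for every $K\ge2$. The convex conjugate of $f$ is $f^*$.

We write $\Sym^d$ for the symmetric $d\times d$ matrices, $\Sym^d_0$ for the traceless ones, and $X^\circ=X-(\tr X/d)I$. Logarithms are natural, and $c,c_1,b$ and the constants in $O(\cdot)$ are absolute.

For a standard Gaussian vector $g\in\R^d$ and an integer $m\ge1$, let
\[
S=(gg^T)^\circ/\sqrt2,\qquad T=\big(S^{(1)}+\cdots+S^{(m)}\big)/\sqrt m,
\]
where the $S^{(i)}$ are independent copies of $S$. Both $S$ and $T$ have mean zero and identity covariance on $\Sym^d_0$. We use the standard bound for Gaussian quadratic forms \cite{BLM}: for $U\in\Sym^d$ and $x>0$,
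\begin{equation}\label{eq:chaos}
\Prob\big(|g^TUg-\tr U|>2\sqrt x\,\|U\|+2x\|U\|_\op\big)\le2e^{-x}.
\end{equation}
Applied to $m$ diagonal copies of $U\in\Sym^d_0$, it gives
\begin{equation}\label{eq:tail}
\Prob\big(|\ip TU|>2(\sqrt x+x/\sqrt m)\|U\|\big)\le2e^{-x}.
\end{equation}
In particular, for $x\ge1$, each of $|\ip SU|$ and $|\ip TU|$ exceeds $4x\|U\|$ with probability at most $2e^{-x}$.

\section{Related Work}

The separation of structure from rank was introduced for matrices in \cite{JM}. The dual framework for the regularizer \eqref{eq:reg} is from \cite{NJM}, and \cite{NSK} combines the two. These papers give optimality certificates but no iteration bounds. Reweighted least squares for the trace norm converges linearly under a null space property \cite{KMS}. For $\ell_1$ and $\ell_\infty$ regression, about $n^{1/3}$ least-squares solves give constant accuracy \cite{EV,CJJ}. Path-following needs about $\sqrt n$ Newton steps \cite{NN}, also when each step is a quadratic problem over a convex set \cite{TKC}. For $r=2$, Theorem~\ref{thm:upper} recovers this known rate. Its new content is the gain of $\sqrt r$.

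Oracle lower bounds are known for parallel gradient queries \cite{Nem,BJLLS}, and for proximal and ball oracles in a fixed norm \cite{WS,CJJ,ABJS}. We borrow from this literature the device of a random chain that can only be uncovered a few links at a time. Those oracles do not let the algorithm choose the geometry of the inner problem, which is what reweighting and interior-point methods do.

A second line of work shows that a \emph{single} small program cannot represent or approximate the semidefinite cone. This is known for second-order cone programs \cite{Faw19}, for linear programs \cite{Faw21}, and for small semidefinite blocks \cite{SP}. Our Lemma~\ref{lem:reversal} uses ideas from such arguments: we truncate the slack functions and test them against a signed density of low degree, as in \cite{CLRS}, and we control their quadratic part, as in \cite{Faw21}. Adaptive \emph{sequences} of linear and second-order cone programs are used in \cite{ADH,RS}. We know of no earlier lower bound that applies to arbitrary sequences of this kind.

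Our algorithm takes its divergence and its exponential update from Permenter \cite{Per}. It detects negative eigenvalues with a two-sided Gaussian sketch, as in \cite{NSW}.

\section{Query Framework}

\begin{definition}
A set $P$ has an \emph{$(M,r)$-lift} if
\[
P=\{x:\ (x,y)\in\mathcal L\text{ and }V_1(x,y)\succeq0,\dots,V_M(x,y)\succeq0\text{ for some }y\},
\]
where $\mathcal L$ is an affine subspace and each $V_i$ is an affine map into symmetric matrices of size at most $r$. Some of the inequalities may be strict. A \emph{query of size $M$ and order $r$} is a closed proper convex function $\varphi(\W)$, with bounded sublevel sets, whose epigraph has an $(M,r)$-lift.
\end{definition}

The algorithm knows $F$ but reaches $\K$ only through queries. Given $\varphi$, the oracle returns an exact minimizer of $\varphi$ on $\K$, or reports that $\varphi=\infty$ on $\K$. When $\K$ is polyhedral, it also returns a subset of the defining inequalities for which the same answer is already correct. The algorithm can thus compute Lagrange multipliers. In one \emph{round} it submits up to $Q$ queries. Its own computation is free, and the coefficients of its queries are unrestricted real numbers.

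An algorithm \emph{has accuracy $\varepsilon$} if, for every instance and every valid oracle, it outputs $\W\in\K$ with $F(\W)\le(1+\varepsilon)\OPT$ with probability at least $2/3$.

The trace norm of a positive semidefinite matrix treats positive and negative low-rank perturbations very differently. The following lemma says that a set with a small lift cannot do so, if the perturbations are random.

\begin{lemma}[Sign reversal]\label{lem:reversal}
Let $2\le r\le n$, $d=n-1$, $m\ge r$, $\ell\ge100\log(nM)$ and $\kappa=1000\,\ell^2\sqrt r$. Let $P\subset\Sym^d_0$ have a $(4Mn^2,r)$-lift and lie in the ball $\|X\|\le\rho$. Let $f$ be affine and $\sigma\ge32\kappa\ell\rho$. Suppose that with probability at least $1/2$ some $X\in P$ satisfies
\[
2\ip SX\ge f(X)+\sigma .
\]
Then with probability at least $3\cdot10^{-5}$ some $X\in P$ satisfies
\[
-\kappa\ip TX\ge\max\{f(X)+\sigma/2,\,-\sigma/2\}.
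\]
\end{lemma}
The proof is in Appendix~\ref{app:reversal}. Applying the lemma along a hidden chain of inequalities gives our main result.

\begin{theorem}\label{thm:lower}
Let $2\le r\le n$ and $0<\varepsilon\le1/4$. Consider a randomized algorithm with accuracy $\varepsilon$ for \eqref{eq:primal} on $n\times n$ matrices that makes at most $Q$ queries of size $M$ and order $r$ per round. In the worst case it needs at least
\[
\left\lfloor\frac{c}{\log^4(nMQ)}\,\min\left\{\sqrt{\frac nr},\ \Big(\frac n{r\varepsilon}\Big)^{1/3}\right\}\right\rfloor
\]
rounds. This holds even if $|\Omega|=1$ and $\K$ is a cone defined by $O(n^2)$ linear inequalities.
\end{theorem}
The proof is in Appendix~\ref{app:lower}.

\section{Proposed Algorithm}

In this section $\K$ is any nonempty closed convex set, and only the minimizers returned by the oracle are used. Since $R^*(\Z)=\sum_k\frac{\lambda_k}2\|Z_k\|_\op^2$, we have
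\[
\frac{\|\W\|^2}{2\Lambda}\le R(\W)\le\frac{n\|\W\|^2}{2\Lambda}.
\]
The first query is $C\|\W_\Omega-\Y_\Omega\|^2+n\|\W\|^2/(2\Lambda)$. Call its minimizer $\W_0$ and its value $V$. Then $\OPT\le V\le n\,\OPT$, and the ball $\|\W\|^2\le2\Lambda V$ contains $\W_0$ and every solution of \eqref{eq:primal}. Let $f(\W)$ equal $C\|\W_\Omega-\Y_\Omega\|^2$ on the intersection of $\K$ with this ball, and $\infty$ elsewhere. Define
\[
X(u,\Z)=\bigoplus_{k:\,\lambda_k>0}\begin{pmatrix}u_kI_{n_k}&Z_k\\Z_k^T&I\end{pmatrix}\in\Sym^N,
\qquad h\big(X(u,\Z)\big)=f^*(-\Z)+\sum_k\frac{\lambda_ku_k}2,
\]
with $h=\infty$ on all other matrices. Fenchel duality gives $\min_{X\succeq0}h(X)=-\OPT$. Although $N$ may be large, two matrices in the domain of $h$ differ by a matrix of rank at most $\nu=2Kn$.

Let $X_\mu$ minimize $h(X)/\mu-\log\det X$. We track $X_\mu$ by a scaling matrix $H\succ0$, and measure the error by the congruence-invariant divergence
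\[
D(H,X)=\tr(H^{-1}X)+\tr(X^{-1}H)-2N .
\]
Newton's method corrects a divergence of order $1$ in a few steps. We correct a divergence of order $r$, using a trust region that permits positive eigenvalues of order $r$ but only bounded negative ones.

\begin{lemma}[Trust region]\label{lem:body}
For $2\le r\le N$ there is a compact convex set $\D_0\subset\Sym^N_0$ with an $(N^{O(1)},r)$-lift such that $\D=\D_0+\R I$, with Euclidean projection $\Pi$, has the following properties.
\begin{enumerate}
\item[(a)] If $P\succ0$ and $D(I,P)\le4r$, then $P-I\in\D$ and $P^{-1}-I\in\D$.
\item[(b)] If $\Delta\in\D$, then $\|\Pi(-\Delta)^\circ\|_\op=O(1)$.
\end{enumerate}
\end{lemma}

Let $q(\Delta)=\max_{Y\in\D}\big(-\ip Y\Delta-\frac12\|Y\|^2\big)$. This convex function has gradient $-\Pi(-\Delta)$. One step of our method computes
\begin{equation}\label{eq:step}
\Delta\in\operatorname*{argmin}_{\Delta\in\D}\Big\{\frac1\mu\,h\big(H^{1/2}(I+\Delta)H^{1/2}\big)-\tr\Delta+q(\Delta)\Big\},\qquad Y=\Pi(-\Delta).
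\end{equation}

\begin{lemma}[Centering]\label{lem:step}
The matrix $Y$ can be computed with one query of size $N^{O(1)}$ and order $r$. There is an absolute constant $t>0$ such that, if $D(H,X_\mu)\le4r$, then $H^+=H^{1/2}e^{-tY}H^{1/2}$ satisfies $D(H^+,X_\mu)\le(1-t/2)\,D(H,X_\mu)$.
\end{lemma}

\begin{algorithm}[ht]
\caption{Long-Step Path Following with Queries of Order $r$}\label{alg}
\KwData{$\Y_\Omega$, $C$, $(\lambda_1,\dots,\lambda_K)$, $r$, $\varepsilon$, an oracle for $\K$}
\KwResult{a minimizer of $F$ on the convex hull of the oracle's answers}
Compute $\W_0$ and $V$, and stop if $V=0$\;
Set $\mu=200V$ and $H=X(u,0)$ with $u_k=2\mu n_k/\lambda_k$\;
\While{$\nu\mu>\varepsilon V/n$}{
 $\mu\leftarrow\mu/(1+\sqrt{r/\nu})$\;
 \For{$\lceil(2/t)\log(24r)\rceil$ steps}{
  Compute $Y$ from \eqref{eq:step} and set $H\leftarrow H^{1/2}e^{-tY}H^{1/2}$\;}}
With one more query, compute $\min\{h(X):\|H^{-1/2}XH^{-1/2}-I\|\le1\}$\;
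\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $2\le r\le n$ and $0<\varepsilon\le1$. For every nonempty closed convex $\K$, Algorithm~\ref{alg} outputs $\W\in\K$ with $F(\W)\le(1+\varepsilon)\OPT$ after
\[
O\Big(\sqrt{Kn/r}\;\log r\;\log(Kn/\varepsilon)\Big)
\]
queries of order $r$. Their size is polynomial in $K$ and the number of entries of the tensor.
\end{theorem}
Lemmas~\ref{lem:body} and~\ref{lem:step} are proved in Appendix~\ref{app:step}, and the theorem in Appendix~\ref{app:upper}.

\section{Applications}

Here $M$ and $Q$ are polynomial in $n$, and $\tilde\Omega$ hides logarithmic factors.

\subsection{The Dual Framework}

For fixed weights $\Theta_k=U_kU_k^T$, the inner problem of \cite{NSK} is dual to minimizing
\[
C\|\W_\Omega-\Y_\Omega\|^2+\sum_k\frac1{2\lambda_k}\ip{\Theta_k^\dagger W^{(k)}_k}{W^{(k)}_k}
\]
over $\W=\sum_k\W^{(k)}\in\K$, with the columns of $W^{(k)}_k$ in the range of $\Theta_k$. This is a query of order $2$, and its answer yields the cost, the gradient and the duality gap. So any outer rule based on these quantities needs, in the worst case, $\tilde\Omega(n^{1/3})$ rounds for accuracy $1/4$ and $\tilde\Omega(\sqrt n)$ rounds for accuracy $n^{-1/2}$. This includes Riemannian conjugate gradients with any ranks, line searches and random restarts.

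\subsection{Fixed-Rank Inner Problems}

A stronger inner problem also optimizes over all $\Theta_k$ whose range lies in a given $r$-dimensional subspace. It solves \eqref{eq:primal} exactly on the current subspaces. By Schur complements, it needs one block of size $r+1$ for each column of each unfolding. Hence $\tilde\Omega(\sqrt{n/r})$ rounds of subspace updates are needed for high accuracy, however the subspaces are chosen.

\subsection{Semidefinite Programming by Smaller Cones}

\begin{corollary}\label{cor:sdp}
Let $\mathcal P$ be a polytope of symmetric $n\times n$ matrices of trace one, reached through queries of order $r\le n/16$. Deciding whether $\mathcal P$ contains a positive semidefinite matrix takes $\tilde\Omega(\sqrt{n/r})$ rounds, also for randomized algorithms. This holds even under the promise that otherwise every $W\in\mathcal P$ has $\|W\|_*\ge1+\sqrt{r/n}$.
\end{corollary}

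The proof is at the end of Appendix~\ref{app:lower}. Thus, in this model, replacing the Newton steps of path-following by arbitrary linear or second-order cone programs cannot improve the exponent in $\sqrt n$.

\begin{remark}
The lower bounds concern worst-case structures reached through queries. They do not apply to a method that reads $A$ directly or is designed for one fixed structure. The hard structures use inequalities, and we make no claim for equality constraints alone. For $\varepsilon\gg\sqrt{r/n}$ we do not prove a matching upper bound.
\end{remark}

\appendix

\section{Proof of Sign Reversal (Proof of Lemma~\ref{lem:reversal})}\label{app:reversal}

If some $X\in P$ has $f(X)\le-\sigma$, this fixed point works with probability $1-2e^{-\ell}$ by \eqref{eq:tail}. So assume that $z=f+\sigma$ is positive on $P$, and add $z$ to the lift as a block of size one. There are now at most $5Mn^2$ blocks. We will average the points that work for $S$, with signed weights that depend on $T$.

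\paragraph{Truncation.}
Whenever possible, choose a lifted point $(X,y)$ with $2\ip SX\ge z(X)$. The choice can be made semialgebraic in $g$, hence measurable. Restrict to an event of probability at least $1/3$ on which $(X,y)$ is defined and bounded, and write $\E'$ for expectation conditional on this event. Let $V_i=V_i(X,y)$, and let bars denote $\E'$-means.

Almost surely $V_i$ vanishes on the kernel of $\bar V_i$, and $\E'\tr(\bar V_i^\dagger V_i)\le r$. Put $\beta=15Mn^2rd^2$, so that $3\beta\le e^\ell$. Let $\chi$ be the indicator that $\tr(\bar V_i^\dagger V_i)\le\beta$ for all $i$. Then $\chi V_i\preceq\beta\bar V_i$, and Markov's inequality gives $\E'(1-\chi)\le1/(3d^2)$. Set
\[
\tilde S=\chi S-\E'[\chi S],\qquad \tau=4/\kappa,\qquad (X',y')=\E'\big[(1-\tau\ip T{\tilde S})\,(X,y)\big],
\]
where $T$ is held fixed in the expectation. The weights have mean one, so $(X',y')$ satisfies the affine constraints of the lift. Since $S$ has identity covariance, $\|\E'[\chi S]\|\le\sqrt3<2$.

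\paragraph{The new point lies in $P$.}
Fix $i$ and a vector $a$ with $a^T\bar V_ia=1$, and put $v=a^TV_ia\ge0$. The measure $\E'[\chi v\,\cdot\,]$ has mass at most $1$, and its density with respect to the law of $g$ is at most $3\beta\le e^\ell$. For a unit $U\in\Sym^d_0$, \eqref{eq:tail} therefore gives
\[
\E'[\chi v\ip SU]\le4\ell+e^\ell\,\E(\ip SU-4\ell)_+\le4\ell+8 .
\]
Hence $\|\E'[v\tilde S]\|\le4\ell+10\le5\ell$. The block $V_i'=V_i(X',y')$ satisfies
\[
a^T(V_i'-\bar V_i)a=-\tau\ip T{\E'[v\tilde S]}.
\]
Apply \eqref{eq:tail} with $x=3r+\ell$. As $m\ge r$, we have $2(\sqrt x+x/\sqrt m)\le12\ell\sqrt r$. So this quantity is at most $60\tau\ell^2\sqrt r\le1/4$ in absolute value, except with probability $2e^{-3r-\ell}$.

Let $\bar V_i^{1/2}a$ run over a $1/4$-net of the unit sphere in the range of $\bar V_i$. The net has at most $9^r$ points, and passing from the net to the sphere loses a factor $2$. With probability at least $1-10Mn^2e^{-\ell}$ we obtain
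\[
\tfrac12\bar V_i\preceq V_i'\preceq\tfrac32\bar V_i\quad\text{for all }i .
\]
Then all inequalities of the lift hold, including the strict ones. Thus $X'\in P$ and $0<z(X')\le2\bar z$.

\paragraph{The new point correlates with $-T$.}
We have
\[
-\kappa\ip T{X'}=-\kappa\ip T{\bar X}+4\,p(T),\qquad p(T)=\E'\big[\ip T{\tilde S}\ip TX\big].
\]
Since $z(X)\le2\rho\|S\|$ and $\E'\|S\|^2\le3d^2$, the Cauchy--Schwarz inequality gives $\E'[(1-\chi)z(X)]\le2\rho$. As $T$ has identity covariance,
\[
\E\,p(T)=\E'\ip{\tilde S}X\ge\tfrac12\E'[\chi z(X)]-2\rho\ge\bar z/2-3\rho .
\]
The variable $\xi=p(T)-\E p(T)$ is a polynomial of degree at most $4$ in Gaussian variables. Hypercontractivity \cite{OD} gives $\E\xi^4\le9^4(\E\xi^2)^2$. By H\"older's inequality,
\[
9^{-4}\,\E\xi^2\le(\E|\xi|)^2=4(\E\xi_+)^2\le4\,\E\xi^2\;\Prob(\xi>0).
\]
So $\xi\ge0$ with probability at least $9^{-4}/4>3.8\cdot10^{-5}$. Also $|\ip T{\bar X}|\le4\ell\rho$, except with probability $2e^{-\ell}$. With probability at least $3\cdot10^{-5}$ all these events hold, and then
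\[
-\kappa\ip T{X'}\ge2\bar z-12\rho-4\kappa\ell\rho\ge z(X')-\sigma/2 .
\]
The right-hand side equals $f(X')+\sigma/2$ and exceeds $-\sigma/2$. \qed

\section{Proof of the Lower Bound (Proof of Theorem~\ref{thm:lower})}\label{app:lower}

\paragraph{Parameters.}
Let $d=n-1$, $\delta=3\varepsilon$, $\ell=100\log(nMQ)$ and $\kappa=1000\ell^2\sqrt r$. For a small absolute constant $c$ put
\begin{gather*}
L=\Big\lfloor c\,\ell^{-3}\min\big\{\sqrt{d/r},\,(d/(r\delta))^{1/3}\big\}\Big\rfloor,\qquad m=\max\big\{r,\lceil(500\kappa L\delta)^2\rceil\big\},\\
\rho=4\ell d\sqrt L,\qquad\sigma=\frac{d^2}{16L}.
\end{gather*}
We may assume $L\ge1$, which forces $d/r$ to be large. Using $\sqrt m\le2\sqrt r+500\kappa L\delta$, substitution shows that for small $c$
\begin{equation}\label{eq:params}
\sigma\ge32\kappa\ell\rho,\qquad Lm\le d,\qquad100\kappa L^2\sqrt m\le d .
\end{equation}

\paragraph{The instances.}
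We use matrices of the form
\[
W=\begin{pmatrix}w&0\\0&W'\end{pmatrix},\qquad W'=\frac wdI+\frac X{2dL},\qquad X\in\Sym^d_0,
\]
and identify $W$ with $(w,X)$. Only the entry $w$ is observed, with value $1$. With $C=2$ and $\lambda_1+\lambda_2=1$ the objective is
\[
F(W)=2(w-1)^2+\tfrac12\big(|w|+\|W'\|_*\big)^2 .
\]
Let $\K_0$ be the cone of such matrices in which all entries of $X$ have absolute value at most $4\ell\sqrt L\,w$. On $\K_0$ we have $\|X\|\le\rho w$.

Draw independent copies $S_1,\dots,S_L$ of $S$ and $T_1,\dots,T_L$ of $T$, and call $(S_j,T_j)$ the $j$-th \emph{link}. Put $B_j^\pm=S_j\pm\kappa T_j$ and $B^-_{L+1}=0$. For $1\le j\le L+1$, \emph{inequality $j$} is
\begin{equation}\label{eq:chain}
\ip{B_j^-}X\ge f_j(w,X),\qquad\text{where}\quad f_1=\frac{d^2w}4,\quad f_{j+1}=\ip{B_j^+}X-2\sigma w .
\end{equation}
Let $\K_j$ be the part of $\K_0$ that satisfies inequalities $1,\dots,j$. The two instances are $\K_L$ and $\K_{L+1}$.

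\begin{lemma}\label{lem:gap}
With probability at least $0.99$, the cone $\K_L$ contains a point with $w=1$ and $W'\succeq0$, while every point of $\K_{L+1}$ has $\|W'\|_*\ge(1+\delta)w$. In that case $\min_{\K_L}F\le1$ and $\min_{\K_{L+1}}F>1+\varepsilon$.
\end{lemma}

\begin{proof}
Take $w=1$ and $X=\sum_jS_j$, and let $g_j$ be the vector defining $S_j$. By \eqref{eq:chaos}, \eqref{eq:tail} and independence, the following hold except with probability $O(Ld^2e^{-\ell})$.
\begin{itemize}
\item All entries of $X$ and of each $X-S_j$ are at most $4\ell\sqrt L$ in absolute value.
\item $|\ip{S_j}{X-S_j}|\le4\ell\rho$ and $|\ip{T_j}X|\le4\ell\rho$ for all $j$.
\item $\big|\|g_j\|^2-d\big|\le4\sqrt{d\ell}$ for all $j$.
\end{itemize}
Then $\|S_j\|^2=\frac12(1-1/d)\|g_j\|^4$ is within $O(d^{3/2}\sqrt\ell)\le\sigma/4$ of $d^2/2$. So every $\ip{B_j^\pm}X$ is within $\sigma/2$ of $d^2/2$, and $(1,X)\in\K_L$. Also $S_j\succeq-2I$, so $W'\succeq0$.

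Now let $(1,X)\in\K_{L+1}$. Adding all the inequalities \eqref{eq:chain} gives
\[
-2\kappa\sum_j\ip{T_j}X\ge d^2/4-2L\sigma=d^2/8 .
\]
Let $\Gamma=\sum gg^T$, summed over the $Lm\le d$ Gaussian vectors that define the $T_j$. Then $\sum_jT_j=\Gamma^\circ/\sqrt{2m}$. Except with probability $e^{-\Omega(d)}$, we have $\tr\Gamma\le2dLm$ and $\|\Gamma\|_\op\le9d$. By \eqref{eq:params},
\[
\ip\Gamma{W'}\le2Lm-\frac{d\sqrt m}{25\kappa L}\le-\frac{d\sqrt m}{50\kappa L}.
\]
Therefore $\|W'\|_*\ge\ip{I-\Gamma/(9d)}{W'}\ge1+\sqrt m/(450\kappa L)\ge1+\delta$.

Half of the point found in $\K_L$ has $F=1$. On $\K_{L+1}$,
\[
F\ge2(w-1)^2+2(1+\delta)w^2\ge1+\frac\delta{2+\delta}>1+\varepsilon .\qedhere
\]
\end{proof}

\paragraph{A query stops at each link with constant probability.}
Say that a query $\varphi$ \emph{stops at} $j\le L$ if either $\varphi=\infty$ on $\K_j$, or some minimizer of $\varphi$ on $\K_j$ satisfies
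\begin{equation}\label{eq:stop}
\ip{B_j^+}X\le\sigma w .
\end{equation}
In the second case let $W_j$ be the minimizer of least norm with this property. For fixed $\varphi$, both the event and $W_j$ depend only on the first $j$ links.

\begin{lemma}\label{lem:stop}
Fix $\varphi$ and the first $j-1$ links. Then $\varphi$ stops at $j$ with probability at least $10^{-5}$.
\end{lemma}

\begin{proof}
Let $v$ be the minimum of $\varphi$ on $\K_j$. Let $v'$ be its minimum on
\[
\K'=\{(w,X)\in\K_{j-1}:\ 2\ip{S_j}X\ge f_j(w,X)+\sigma w\},
\]
so $v'$ depends only on $S_j$. Since $B_j^++B_j^-=2S_j$, a point of $\K_j$ that violates \eqref{eq:stop} lies in $\K'$. Hence $\varphi$ stops whenever $v<v'$ or $v'=\infty$. We may therefore assume that $v'$ has a finite median $v_0$.

Call $W$ \emph{suitable} if $W\in\K_j$, $\varphi(W)\le v_0$, and \eqref{eq:stop} holds. If $v'\ge v_0$ and a suitable point exists, then $\varphi$ stops. Indeed, either $v<v_0\le v'$, or the suitable point is a minimizer. If $\varphi(0)\le v_0$, then $0$ is suitable and we are done.

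Otherwise put
\[
P=\{X/w:\ (w,X)\in\K_{j-1},\ w>0,\ \varphi(w,X)\le v_0\}.
\]
Divide the lift of $\varphi$ and the inequalities of $\K_{j-1}$ by $w$, and use $1/w>0$ as a variable. This shows that $P$ has a $(4Mn^2,r)$-lift. As $\Prob(v'\le v_0)\ge1/2$, Lemma~\ref{lem:reversal} applies with $f=f_j(1,\cdot)$. With probability at least $3\cdot10^{-5}$ it gives a point $X'\in P$, depending only on $T_j$. If $|\ip{S_j}{X'}|\le\sigma/2$, then $\ip{B_j^-}{X'}\ge f(X')$ and $\ip{B_j^+}{X'}\le\sigma$, so a positive multiple of $(1,X')$ is suitable. Since $S_j$ and $T_j$ are independent, $\varphi$ stops with probability at least $\frac12\cdot3\cdot10^{-5}-2e^{-\ell}\ge10^{-5}$.
\end{proof}

\paragraph{The oracle.}
For $s\le L+1$, define a rule $\mathcal O_s$ as follows. Find the least $j<s$ such that $\varphi$ stops at $j$ and either $\varphi=\infty$ on $\K_j$ or $W_j\in\K_s$. Return that answer together with the inequalities of $\K_j$. If there is no such $j$, the rule fails. The rule $\mathcal O_s$ depends only on the first $s$ links.

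An answer of $\mathcal O_{L+1}$ is valid for both $\K_L$ and $\K_{L+1}$. On either instance our oracle uses $\mathcal O_{L+1}$, and gives any valid answer when this rule fails.

\begin{lemma}\label{lem:local}
Let $J=\lceil10^5\ell\rceil+1$ and $s=s_0+J\le L$. Fix $\varphi$ and the first $s_0$ links. With probability at least $1-5L^2e^{-\ell}$, the rules $\mathcal O_s$ and $\mathcal O_{L+1}$ both succeed and give the same answer.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:stop}, the query stops at some $j$ with $s_0<j<s$, except with probability $e^{-\ell}$. For $i>\max\{j,s_0\}$, link $i$ is independent of $W_j=(w,X)$. By \eqref{eq:tail} and \eqref{eq:params}, except with probability $4L^2e^{-\ell}$,
\[
|\ip{B_i^\pm}X|\le\sigma w\quad\text{whenever $W_j$ is defined and }i>\max\{j,s_0\}.
\]
Then $W_j$ satisfies inequality $i+1$ for all these $i$. In particular, for $j<s$, we have $W_j\in\K_s$ if and only if $W_j\in\K_{L+1}$. If $j>s_0$, then $W_j$ also satisfies inequality $j+1$, by \eqref{eq:stop}, so $W_j\in\K_{L+1}$. Both rules therefore succeed and select the same $j$.
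\end{proof}

\paragraph{Conclusion.}
Suppose an algorithm uses at most $L/J$ rounds. Simulate it by answering round $i$ with $\mathcal O_{iJ}$, and halt if that rule fails. The simulated queries of round $i$ depend only on the random seed and the first $(i-1)J$ links. By Lemma~\ref{lem:local} and a union bound, the simulation coincides with the true runs on both instances, except with probability $5QL^3e^{-\ell}\le0.01$.

If the algorithm has accuracy $\varepsilon$, it is correct on both instances with probability at least $1/3$. So with positive probability it is correct on both, its two outputs are equal, and the event of Lemma~\ref{lem:gap} holds. This output lies in $\K_{L+1}$ and has $F\le1+\varepsilon$, a contradiction. More than $L/J$ rounds are needed, which proves the theorem. \qed

\begin{proof}[Proof of Corollary~\ref{cor:sdp}]
Use the construction with $d=n$ and $\varepsilon=\sqrt{r/n}$. Let $\mathcal P$ be the set of matrices $W'$ in the slice $w=1$ of $\K_L$ or of $\K_{L+1}$. A query on the slice is a query on the cone with extra affine constraints. The two runs therefore coincide as above, while Lemma~\ref{lem:gap} shows that the correct answers differ.
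\end{proof}

\section{Proof of the Centering Step (Proofs of Lemmas~\ref{lem:body} and~\ref{lem:step})}\label{app:step}

If $P$ has eigenvalues $p_i$, then $D(I,P)=\sum_i\delta_i$ with $\delta_i=(p_i-1)^2/p_i$. We will use the elementary bounds
\begin{equation}\label{eq:scalar}
|p_i^{\pm1}-1|\le\delta_i+\sqrt{\delta_i},\qquad|p_i-p_i^{-1}|\le\delta_i+2\sqrt{\delta_i}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:body}]
Let $G$ be an $N\times r$ standard Gaussian matrix. On $\Sym^N_0$ define
\[
\gamma(\Delta)=\frac1r\,\E\,\lambda_{\max}(-G^T\Delta G).
\]
This function is sublinear and invariant under orthogonal conjugation.

Let $-a\le0$ be the least eigenvalue of $\Delta$, with unit eigenvector $e$. Put $x=G^Te/\|G^Te\|$. Then $Gx$ has component $\|G^Te\|$ along $e$, and an independent standard Gaussian component in $e^\perp$. The trace of $\Delta$ on $e^\perp$ is $a$, so $\E[x^TG^T\Delta Gx]=-ar+a$. Also $\Delta+aI\succeq0$ has trace $aN$, so $\|\Delta\|\le aN$. Hence
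\begin{equation}\label{eq:gauge}
\gamma(\Delta)\ge\tfrac12\lambda_{\max}(-\Delta)\ge\frac{\|\Delta\|}{2N}.
\end{equation}

Next let $D(I,P)\le4r$. Separating the eigenvalues $p_i>2$ gives $P-I=E+\Sigma$ with $\|E\|_\op\le1$, $\|E\|^2\le8r$, $\Sigma\succeq0$ and $\tr\Sigma\le8r$. In particular $|\tr(P-I)|\le11\sqrt{rN}$. So $(P-I)^\circ=E'+\Sigma$ with $\|E'\|_\op\le12$, $\|E'\|\le14\sqrt r$ and $\tr E'=-\tr\Sigma$. Therefore
\[
\lambda_{\max}\big(-G^T(P-I)^\circ G\big)\le\|G^TE'G-(\tr E')I\|_\op+8r .
\]
By \eqref{eq:chaos} and a net of size $9^r$, the first term has mean $O(\sqrt r\|E'\|+r\|E'\|_\op)=O(r)$. Thus $\gamma((P-I)^\circ)\le c_1$ for an absolute constant $c_1\ge1$.

Let $\hat\gamma$ be the average over finitely many samples of $G$, and put $\zeta=1/(128c_1^2N^2)$. Each term is Lipschitz in $\Delta$ with the subexponential constant $\|G\|^2/r$. Apply Bernstein's inequality on a net of the unit sphere of size $\exp(O(N^2\log N))$, and use \eqref{eq:gauge}. This shows that $N^{O(1)}$ samples can be fixed so that $(1-\zeta)\gamma\le\hat\gamma\le(1+\zeta)\gamma$. Define
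\[
\D_0=\{\hat\gamma\le2c_1\},\qquad\D_*=\{\gamma\le2c_1\}.
\]
The set $\D_0$ has a lift with one $r\times r$ block per sample and one linear inequality. Property (a) follows, since $D(I,P^{-1})=D(I,P)$.

By \eqref{eq:gauge}, all matrices in $\D_0$ and $\D_*$ are $\succeq-8c_1I$ and have norm at most $8c_1N$. The Hausdorff distance of the two sets is thus at most $8c_1N\zeta$. Let $\Delta\in\D$ and $U=-\Delta^\circ$. Let $Y_0=\Pi(-\Delta)^\circ$ and $Y_*$ be the projections of $U$ onto $\D_0$ and $\D_*$. Both sets contain $0$, so adding the two variational inequalities gives
\[
\|Y_0-Y_*\|^2\le2\|U\|\cdot8c_1N\zeta\le1 .
\]
The matrix $Y_*$ maximizes $\ip{U-Y_*}\cdot$ over its own orbit under orthogonal conjugation. By the equality case of Fan's trace inequality, $Y_*$ and $U-Y_*$ have a common eigenbasis in which both spectra are decreasing. As $U-Y_*$ is traceless,
\[
\lambda_{\max}(Y_*)=\lambda_{\max}(U)-\lambda_{\max}(U-Y_*)\le\lambda_{\max}(U)\le8c_1 .
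\]
Hence $\|Y_0\|_\op\le8c_1+1$, which is (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
\emph{The query.} Write $\Delta=H^{-1/2}X(u,\Z)H^{-1/2}-I$, and put
\[
\psi(\Z)=\min_{u:\ \Delta\in\D}\Big\{\sum_k\frac{\lambda_ku_k}2+\mu\big(q(\Delta)-\tr\Delta\big)\Big\}.
\]
On $\D$ the part $\Delta^\circ$ is bounded and $q(\Delta)\ge(\tr\Delta)^2/(2N)$. So $\psi$ is closed and grows quadratically, and $\psi^*$ is finite. The domain of $f$ is compact. By Fenchel duality,
\[
\min_\Z\big(f^*(-\Z)+\psi(\Z)\big)=-\min_\W\big(f(\W)+\psi^*(\W)\big),
\]
and both minima are attained. The left side is $\mu$ times the problem \eqref{eq:step}.

The right side is a query of size $N^{O(1)}$ and order $r$. Indeed, convex quadratics have lifts with $2\times2$ blocks, and block sizes are preserved by sums, affine substitutions, attained partial minimization and conjugation \cite{BN}. For conjugation, restrict each block to the smallest face containing its feasible values and apply conic duality.

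Given the answer $\W$, every solution of \eqref{eq:step} minimizes the known function
\[
\sum_k\frac{\lambda_ku_k}2+\mu\big(q(\Delta)-\tr\Delta\big)-\ip\Z\W\qquad\text{subject to }\Delta\in\D .
\]
The differentiable convex function $q$ is affine between any two minimizers, so $\nabla q=-Y$ is the same at all of them. Thus $Y$ is determined by the answer.

\emph{The contraction.} By a congruence we may take $H=I$. Write $P=X_\mu$ and $D=D(I,P)$. By Lemma~\ref{lem:body}(a), the matrix $P-I$ is feasible in \eqref{eq:step}. The optimality of $\Delta$ and of $P$ give
\[
\frac{h(P)-h(I+\Delta)}\mu\ge\ip{I+Y}{P-I-\Delta},\qquad\frac{h(I+\Delta)-h(P)}\mu\ge\ip{P^{-1}}{I+\Delta-P}.
\]
So $\ip{I+Y-P^{-1}}{P-I-\Delta}\le0$. Since $P^{-1}-I\in\D$ and $Y=\Pi(-\Delta)$, we also have $\ip{I+Y-P^{-1}}{\Delta+Y}\le0$. Adding these inequalities eliminates $\Delta$:
\begin{equation}\label{eq:key}
D+\|Y\|^2+\ip Y{P-P^{-1}}\le0 .
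\end{equation}

By \eqref{eq:scalar} and \eqref{eq:key}, $\|Y\|^2\le D\|Y\|_\op+2\sqrt D\|Y\|$. By Lemma~\ref{lem:body}(b), $\|Y\|_\op\le O(1)+\|Y\|/\sqrt N$. As $D\le4N$, these bounds force $\|Y\|=O(\sqrt N)$. Hence $\|Y\|_\op\le b$ for an absolute constant $b\ge1$.

Take $t=1/(2b^2)$. We have $e^{\pm tY}\preceq I\pm tY+t^2Y^2$, and $P+P^{-1}-2I$ is positive semidefinite with trace $D$. Therefore
\begin{align*}
D(e^{-tY},P)&\le D+t\ip Y{P-P^{-1}}+t^2\ip{Y^2}{P+P^{-1}}\\
&\le D-t\big(D+\|Y\|^2\big)+t^2\big(2\|Y\|^2+b^2D\big)\le(1-t/2)D.\qedhere
\end{align*}
\end{proof}

\section{Proof of the Upper Bound (Proof of Theorem~\ref{thm:upper})}\label{app:upper}

If $V=0$, then $\W_0$ is optimal, so let $V>0$. On the semidefinite cone we have $\|Z_k\|^2_\op\le u_k$, and $h$ grows linearly in $u$. Hence $X_\mu$ exists, and $\mu X_\mu^{-1}\in\partial h(X_\mu)$. We show that $D(H,X_\mu)\le1/6$ initially and after each pass of the outer loop. This bound puts the eigenvalues of $P=H^{-1/2}X_\mu H^{-1/2}$ in $[2/3,3/2]$, and so it implies $\|P^{\pm1}-I\|\le1/2$.

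\paragraph{Initialization.}
For the initial $\mu$ and $H$, write $X_\mu=X(u,\Z)$, $\Delta=P-I$ and $x=\|\Delta\|$. The choice of $H$ makes $\mu\tr\Delta$ equal to the change in $\sum_k\lambda_ku_k/2$. Compare the barrier objective at $X_\mu$ and at $H$, and use $f^*(0)\le0$:
\[
x-\log(1+x)\le\tr\Delta-\log\det(I+\Delta)\le-\frac{f^*(-\Z)}\mu\le\frac{\ip\Z{\W_0}+f(\W_0)}\mu .
\]
The off-diagonal blocks of $\Delta$ give $x^2\ge\Lambda\|\Z\|^2/(\mu n)$. Also $\|\W_0\|^2\le2\Lambda V/n$ and $f(\W_0)\le V$. The right side is thus at most $x/10+1/200$. This forces $x<0.3$, so $D(H,X_\mu)\le x^2/(1-x)<1/6$.

\paragraph{One pass.}
Let $\theta=\sqrt{r/\nu}$ and $\mu'=\mu/(1+\theta)$. Choose coordinates with $X_\mu=I$, and write $P'=X_{\mu'}$ and $D'=D(I,P')$. Monotonicity of $\partial h$ gives $\ip{P'-I}{P'^{-1}-(1+\theta)I}\ge0$. The matrix $P'-I$ has rank at most $\nu$, and $1-p\le|1-p|/\sqrt p$ for all $p>0$. Hence
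\[
D'\le\theta\tr(I-P')\le\theta\sqrt{\nu D'},
\]
so $D'\le r$. By \eqref{eq:scalar},
\begin{align*}
D(H,P')&=D(H,I)+D'+\ip{H-I}{P'^{-1}-I}+\ip{H^{-1}-I}{P'-I}\\
&\le\tfrac16+2r+\sqrt r\le4r .
\end{align*}
Lemma~\ref{lem:step} applies throughout the inner loop and brings the divergence back to at most $1/6$. There are $O(\sqrt{\nu/r}\log(\nu/\varepsilon))$ passes, each with $O(\log r)$ queries.

\paragraph{The output.}
Let $X^*$ minimize $h$ on the semidefinite cone. The matrix $X_\mu^{-1/2}(X_\mu-X^*)X_\mu^{-1/2}$ is $\preceq I$ and has rank at most $\nu$. Thus
\[
h(X_\mu)+\OPT\le\mu\ip{X_\mu^{-1}}{X_\mu-X^*}\le\nu\mu .
\]
The ellipsoid in the last line of the algorithm contains $X_\mu$ and lies in the semidefinite cone. The minimum $\omega$ of $h$ on it is found with one query, by the duality used in Lemma~\ref{lem:step}. It satisfies
\begin{equation}\label{eq:value}
-\omega\le\OPT\le-\omega+\nu\mu .
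\end{equation}

Let $\hat\K\subset\K$ be the convex hull of all the answers. Each answer also minimizes its query on $\hat\K$. The same run is therefore valid for the structure $\hat\K$, and \eqref{eq:value} holds for it with the same $\omega$ and $\mu$. Hence
\[
\min_{\hat\K}F\le-\omega+\nu\mu\le\OPT+\varepsilon V/n\le(1+\varepsilon)\OPT .\qed
\]

\end{document}
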